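\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\Q}{\mathsf{Q}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\eps}{\varepsilon}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\TV}{\mathrm{TV}}
\DeclareMathOperator{\tr}{tr}

\title{An Exact Scaling Law for Forecasting\\ Contractive Nonlinear Autoregressions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In forecasting, the unknown map generates its own inputs, so scaling laws for regression under a fixed input distribution do not directly apply. We determine the best achievable scaling law for one-step forecasting of a scalar series $X_t=F(X_{t-1},X_{t-2},\dots)+Z_t$ from one trajectory. The noise is standard Gaussian. The map $F$ is bounded and $1$-Lipschitz for a Euclidean norm with Zipf lag weights $\lambda_i\sim\lambda_*i^{-\alpha}$, where $\alpha>1$ and $\kappa^2=\sum_i\lambda_i<1$. Take $D$ observations, a model of $N$ bits and a look-back horizon $H\le\min(D,N)$, and put $L=\log\min(D,N)$. The minimax excess loss has order $H^{-\alpha}+L^{-\alpha-1}$. Once $H\gg L^{1+1/\alpha}$, it equals $(1+o(1))\,\Gamma C_\alpha\lambda_*L^{-\alpha-1}$. Here $C_\alpha$ is explicit, and the price of feedback $\Gamma\ge1$ is given by a variational formula for a von Neumann entropy rate. Weak feedback costs nothing: $\Gamma=1$ exactly whenever $\kappa\le1/4$. For $\alpha<3/2$, $\Gamma$ is arbitrarily large when the bound on $F$ is large and $\lambda_1$ is close enough to $1$. The identity $\Gamma=1$ follows from a sharp entropy inequality along adapted vector fields.
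\end{abstract}

\section{Introduction}

The accuracy of a forecaster depends on the amount of training data, the size of the model, and the length of history that the model reads. Shi, Ma, Ma and Li \cite{shi} proposed a theory that links the three. They represent the past in an intrinsic space with Zipf spectrum $\lambda_i\propto i^{-\alpha}$, treat truncation of the history as a projection, and assume a Lipschitz forecasting map. When data is the bottleneck, their nearest-neighbor heuristic gives a best intrinsic dimension of order $\log D/\log\log D$, and a loss that decays like this quantity to the power $1-\alpha$.

This leaves open what the \emph{best} forecaster can achieve. The question has a feature that regression lacks: \textbf{the distribution of the windows is produced by the map that we are trying to learn.} A change in the map changes the geometry of the intrinsic space and the norm in which loss is measured. The windows are in general not Gaussian, not log-concave, and not made of independent coordinates.

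We answer the question, including the leading constant, for bounded contractive autoregressions with Gaussian noise and Zipf lag weights. Our contributions are:
\begin{itemize}
\item[1.] We prove a joint scaling law in dataset size, model size and horizon (Theorem~\ref{thm:law}). The data exponent is $\alpha+1$, and the horizon needed to reach it is $(\log\min(D,N))^{1+1/\alpha}$. Beyond that horizon the normalized minimax loss converges, and we identify the limit for every contraction factor $\kappa<1$.
\item[2.] We show that feedback has two regimes. For $\kappa\le1/4$ the limit is an explicit constant, and small perturbations of white noise are least favorable (Theorem~\ref{thm:weak}). For $\alpha<3/2$, a large amplitude bound and a first weight close to one, perturbations of a saturating random walk are harder by an unbounded factor (Theorem~\ref{thm:strong}).
\item[3.] We prove a sharp bound on the von Neumann entropy of a feature map of Gaussian noise that uses the direction of time (Theorem~\ref{thm:lsi}). It shows that the effect of weak feedback on entropy is of second order.
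\end{itemize}

One consequence is that \textbf{a Zipf spectrum and a Lipschitz map do not by themselves give a power law in $D$}. Another is that the best forecaster reads many more than $\log D$ lags.

\section{Related Work}

\subsection{Time Series Forecasting}

For linear autoregressions of infinite order, the trade-off between horizon and sample size is known with exact constants \cite{shibata,ingwei}. Contractive nonlinear chains with infinite memory were studied in \cite{dw}, and oracle inequalities for forecasting them appear in \cite{aw}. Song \cite{song} quantifies the state and context needed to represent long memory. Aggarwal \cite{aggarwal} finds the minimax regret of infinite-memory logistic prediction with exogenous inputs. Dai et al.\ \cite{dai} fit an empirical law in capacity and context for foundation models. We know of no exact minimax constant for a nonparametric class of nonlinear infinite-order autoregressions.

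\subsection{Scaling Law and Related Theory}

Intrinsic dimension was proposed as the source of scaling exponents in \cite{sharma}. The closest rigorous results concern Lipschitz regression with inputs that do not depend on the unknown function. Logarithmic rates are familiar for functional data \cite{meister}. Bizeul and Klartag \cite{bk} obtain rates up to constants for classes of isotropic log-concave inputs. Adcock, Griebel and Maier \cite{agm} study Hermite approximation under Gaussian measures. Adcock, Maier and Parhi \cite{amp} give minimax bounds under product measures, and Liu \cite{liu} gives sharp rates in that setting. Our results add an input law determined by the unknown map, an exact constant, and the dependence of that constant on feedback.

Several ideas in the proofs are borrowed. Gaussian priors that are asymptotically least favorable go back to Pinsker \cite{pinsker}. Maximizing von Neumann entropy at a prescribed density comes from finite-temperature density functional theory \cite{mermin}. The proof of Theorem~\ref{thm:lsi} follows Stam's heat-flow method \cite{stam}, with the quantum de Bruijn formula of K\"onig and Smith \cite{ks}. The step from mutual information to correlation in the lower bound is that of Russo and Zou \cite{rz}.

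\section{Theory for Scaling Law in Nonlinear Autoregression}

\subsection{Forecasting in Intrinsic Space}

Write a past as $x=(x_1,x_2,\dots)$, most recent value first, and put $x_{\le n}=(x_1,\dots,x_n)$ and $x_{>n}=(x_{n+1},x_{n+2},\dots)$. Its intrinsic vector is $(\sqrt{\lambda_i}\,x_i)_{i\ge1}$. Accordingly, let
\[
\|x\|^2=\sum_i\lambda_ix_i^2,\qquad \X=\{x:\|x\|<\infty\},\qquad \|\nabla f\|_*^2=\sum_i\frac{(\partial_if)^2}{\lambda_i}.
\]
Single bars $|\cdot|$ denote unweighted Euclidean or Hilbert norms. Restricting the horizon is an orthogonal projection of $\X$, as in \cite{shi}.

\subsection{Formulation}

\subsubsection{Assumptions}\label{sec:ass}

The following hold throughout.
\begin{itemize}
\item[1.] \textbf{Zipf weights}: $\lambda_i>0$ and $i^\alpha\lambda_i\to\lambda_*\in(0,\infty)$, with $\alpha>1$.
\item[2.] \textbf{Contraction}: $\kappa^2:=\sum_{i\ge1}\lambda_i<1$.
\item[3.] \textbf{Bounded Lipschitz map}: for a fixed $B>0$, the unknown $F$ belongs to
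\[
\cF=\{F:\X\to[-B,B]:\ |F(x)-F(x')|\le\|x-x'\|\}.
\]
\item[4.] \textbf{Causality}: the series is the stationary solution of $X_t=F(X_{t-1},X_{t-2},\dots)+Z_t$, with independent $Z_t\sim N(0,1)$.
\end{itemize}
Let $\mu_F$ be the stationary law of the past, $\E_F$ its expectation, and $p_{F,\ell}$ the density of $x_{\le\ell}$.

\subsubsection{Loss: Overall}

A model of size $N$ and horizon $H$ is a fixed set of at most $2^N$ measurable functions on $\R^H$. The value $N=\infty$ means no restriction. A training rule selects an element $\hat g$ from $X_1,\dots,X_D$. Its squared loss on an independent copy of the series is the noise variance plus $\|\hat g-F\|_{L^2(\mu_F)}^2$. We study
\[
R(D,N,H)=\inf_{\text{model, rule}}\ \sup_{F\in\cF}\ \E\|\hat g-F\|_{L^2(\mu_F)}^2,\qquad L=\log\min(D,N).
\]

\subsubsection{Approximation Loss: Two Functionals}

Two features of a map $F$ decide how hard it is to learn the maps near it. The first is the share of the Lipschitz budget that $F$ already uses:
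\[
\delta(F)=\E_F\|\nabla F\|_*^2\in[0,1].
\]

The second measures how many slowly varying functions its windows can carry. Let $p$ be a positive continuous density on $\R^\ell$. Let $\Psi$ be a weakly differentiable map from $\R^\ell$ to a real separable Hilbert space, normalized by $\int|\Psi|^2p=1$. Its entropy and energy are
\[
S_p(\Psi)=S\Big(\int\Psi\Psi^\top p\Big),\quad S(\rho)=-\tr\rho\log\rho,\qquad \cE_p(\Psi)=\sum_j\int|\partial_j\Psi|^2p.
\]
A \emph{feature map} is such a map $\psi$ with $|\psi|\equiv1$ and finite energy. For $a>0$ define
\begin{gather*}
\phi(p,a)=\sup_{\text{feature maps }\psi}\{S_p(\psi)-a\cE_p(\psi)\},\qquad
\phi_F(a)=\limsup_{\ell\to\infty}\frac{\phi(p_{F,\ell},a)}{\ell},\\
\Theta(F)=\int_0^\infty\phi_F(u^\alpha)\,du.
\end{gather*}
The map $F=0$ generates white noise. The constants in our law are
\[
\Gamma=\sup_{F\in\cF}\,(1-\delta(F))\Big(\frac{\Theta(F)}{\Theta(0)}\Big)^{\alpha},\qquad
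C_\alpha=(\alpha+1)\bigg(\int_0^\infty\frac{[\log(1+1/n)]^{1+1/\alpha}}{(2n+1)^{1/\alpha}}\,dn\bigg)^{\alpha}.
\]

\begin{theorem}[Scaling law]\label{thm:law}
Under Assumptions 1--4, $1\le\Gamma\le(1-\kappa)^{-2}$. For all large $L$ and all $1\le H\le e^L$,
\[
R(D,N,H)\asymp H^{-\alpha}+L^{-\alpha-1},
\]
with constants depending only on $(\lambda_i)$ and $B$. If $L\to\infty$, $H\le e^L$ and $H/L^{1+1/\alpha}\to\infty$, then
\[
R(D,N,H)=(1+o(1))\,\frac{\Gamma\,C_\alpha\,\lambda_*}{L^{\alpha+1}}.
\]
\end{theorem}

The proof is in Appendix~\ref{app:loss}. The hardest maps consist of a short-memory part, which shapes the windows, and a faint random part that depends on about $L$ lags. The two parts share one Lipschitz budget, which explains the factor $1-\delta(F)$.

\subsection{Optimal Horizon}

A longer horizon cannot hurt the best forecaster, so the relevant quantity is the shortest horizon that suffices. Fix $\eps>0$, and let $H^*$ be the least $H$ whose loss is within a factor $1+\eps$ of the best over $H\le e^L$. The two parts of Theorem~\ref{thm:law} give
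\[
H^*\asymp_\eps(\log\min(D,N))^{1+1/\alpha}.
\]
Thus \textbf{the useful horizon grows with the data}, as \cite{shi} predicted, provided that the model grows too. We impose $H\le e^L$ because a longer test window could itself serve as a training set.

\section{The Impact of Feedback: Two Cases}

Dependence between lags can increase $\Theta(F)$, but creating it uses up the budget $1-\delta(F)$. Either effect can win.

\begin{theorem}[Weak feedback]\label{thm:weak}
Under Assumptions 1--4, suppose that $\kappa\le1/4$. Then every $F\in\cF$ satisfies
\[
\Theta(F)\le\Big(1+\frac{13\kappa^2\delta(F)}{\alpha}\Big)\Theta(0).
\]
Consequently $\Gamma=1$, for every $\alpha>1$ and $B>0$.
\end{theorem}

\begin{theorem}[Strong feedback]\label{thm:strong}
Under Assumptions 1--4, suppose that $\alpha<3/2$, $B\ge14$ and $\lambda_1\ge1-1/(2B^2)$. Then $\Gamma\ge cB^{3-2\alpha}$, where $c>0$ depends only on $\alpha$.
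\end{theorem}

A direct change of variables from the observations to the noise produces an error of first order in $\nabla F$. This is too large for Theorem~\ref{thm:weak}, since $\delta(F)$ is of second order. The next inequality removes the first-order term. Put
\[
h(t)=\frac12\int_0^1\log\Big(1+\frac{t}{r(1-r)}\Big)dr .
\]
Let $\gamma$ be the standard Gaussian measure on $\R^\ell$. Call a vector field $v$ \emph{adapted} if $v_i$ depends only on $z_{>i}$. Adapted fields form a Hilbert space under $\langle v,v\rangle=\E|v|^2$, and this space contains the constant coordinate fields $\e_1,\dots,\e_\ell$.

\begin{theorem}[Adapted entropy inequality]\label{thm:lsi}
Let $\psi$ be a Lipschitz feature map on $\R^\ell$. Let $\Q$ be the positive operator on adapted fields with $\langle v,\Q v\rangle=\E|\sum_iv_i\partial_i\psi|^2$. Then
\[
S_\gamma(\psi)\le\sum_{j=1}^\ell\langle\e_j,h(\Q)\e_j\rangle .
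\]
Equality holds when $\langle\psi(z),\psi(z')\rangle=e^{-t|z-z'|^2/2}$ for some $t\ge0$.
\end{theorem}

Theorem~\ref{thm:lsi} is proved in Appendix~\ref{app:lsi}. Theorems~\ref{thm:weak} and~\ref{thm:strong} are proved in Appendix~\ref{app:feedback}.

\section{Discussion and Conclusion}

\subsection{Limitation and Discussion}

We treat scalar one-step forecasts with Gaussian noise. We use only a first-order Lipschitz condition, as does the scarce-data formula of \cite{shi}. That paper also assumes a second-order condition, which defines a smaller class that we do not analyze. Our training rule uses $(\lambda_i)$ and $B$ and is not computationally efficient. The horizon term is determined up to constants only. The threshold $1/4$ is not claimed to be optimal, and we do not know whether $\Gamma>1$ can occur when $\alpha\ge3/2$ or when $\lambda_i=\lambda_*i^{-\alpha}$ exactly. The results are asymptotic and worst-case, so they do not contradict power laws fitted to particular datasets.

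\subsection{Conclusion}

Under Assumptions 1--4, forecasting has an exact scaling law. The tail of the lag weights sets its exponent and the optimal horizon. Short-range dynamics enter the limit through the single factor $\Gamma$, which equals one under weak feedback and can be arbitrarily large near instability.

\appendix

\section{More about the intrinsic space}

Constants $C,c$ depend only on $(\lambda_i)$ and $B$ unless stated otherwise. We give $\cF$ the topology of pointwise convergence, in which it is compact and metrizable by Arzel\`a--Ascoli. We often use the Donsker--Varadhan inequality $\E_\nu f\le\KL(\nu\|\mu)+\log\E_\mu e^f$, abbreviated DV. The standard Gaussian measure is $\gamma$ in any dimension, and $\cN_j=\partial_j^*\partial_j$ is the Ornstein--Uhlenbeck operator in coordinate $j$, with spectrum $0,1,2,\dots$.

For $z\in\X$, the map $b\mapsto(F(z_{>i}+b_{>i}))_i$ is a $\kappa$-contraction of $\ell^\infty$. So $x_i=F(x_{>i})+z_i$ has a unique solution $x=\Phi_F(z)$, and $\mu_F$ is the image of $\gamma$ under $\Phi_F$. Given $x_{>n}=y$, the density of $x_{\le n}$ is
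\[
p_F^y(x)=\prod_{i\le n}\varphi\big(x_i-F(x_{i+1},\dots,x_n,y)\big),
\]
where $\varphi$ is the standard normal density. The length $n$ will be clear from context. Pinsker's inequality gives
\begin{equation}\label{eq:tv}
\TV(p_F^y,p_F^{y'})\le C\sqrt n\,\|y-y'\|.
\end{equation}
For $i<j$ put $A_{ij}=(\partial_{j-i}F)(x_{>i})$. Apply Rademacher's theorem conditionally on $x_{>n}$, for each $n$. It shows that these derivatives exist almost surely and that
\begin{equation}\label{eq:A}
\delta_i:=\sum_{j>i}A_{ij}^2/\lambda_{j-i}\le1,\qquad \E_F\delta_i=\delta(F).
\end{equation}
Finally, define the truncation $F_{[n]}(x)=\int F(x_{\le n},y)\,\mu_F(dy)$. It belongs to $\cF$, and $\sup_F|F_{[n]}(x)-F(x)|\to0$ for each $x$.

\subsection{Stability}

\begin{lemma}\label{lem:stab}
The following hold uniformly over $F,F'\in\cF$.
\begin{itemize}
\item[(a)] If $x=\Phi_F(z)$ and $x'=\Phi_F(z')$, then $|x-x'|\le|z-z'|/(1-\kappa)$, and for all $n\ge0$,
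\[
\sum_i\lambda_{n+i}(x_i-x_i')^2\le C\sum_i\lambda_{n+i}(z_i-z_i')^2 .
\]
\item[(b)] If $f_0,\dots,f_{m-1}$ are $1$-Lipschitz on $\X$, then $\sum_if_i(x_{>i})$ is subgaussian about its mean under $\mu_F$, with variance proxy $Cm$.
\item[(c)] $\E_F(F-F_{[n]})^2\le C(n+1)^{-\alpha}$. Moreover, the relative entropies between $\mu_F$ and the product of the laws of $x_{\le n}$ and $x_{>n}$, in both directions, are at most $C$.
\item[(d)] The law of $x_{\le n}$ given $x_{>n+k}$ is at expected total variation distance at most $C\sqrt{nk^{1-\alpha}}$ from $p_{F,n}$.
\item[(e)] Let $\Delta_q=\|F-F'\|_{L^q(\mu_F)}$. Then $\E\|\Phi_F-\Phi_{F'}\|^2\le C\Delta_2^2$ and $\TV(p_{F,n},p_{F',n})\le C\sqrt n\,\Delta_2$. If $q\ge2$ and $n\Delta_{2q}^2\le1$, then for $f:\R^n\to[0,1]$ and $\eps>0$,
\[
\E_Ff\le e^\eps\,\E_{F'}f+C_q(\sqrt n\,\Delta_{2q}/\eps)^q .
\]
\end{itemize}
\end{lemma}

\begin{proof}
(a) Put $d_i=(x_i-x_i')^2$ and $\zeta_i=(z_i-z_i')^2$. Then $d_i\le\zeta_i/(1-\kappa)+\kappa^{-1}\sum_k\lambda_kd_{i+k}$. The kernel $\lambda/\kappa$ has mass $\kappa$. In an $r$-fold convolution evaluated at $k$, some summand is at least $k/r$, so $(\lambda/\kappa)^{*r}_k\le Cr^{\alpha+1}\kappa^rk^{-\alpha}$. Hence $u=\sum_{r\ge0}(\lambda/\kappa)^{*r}$ has mass $1/(1-\kappa)$ and satisfies $u_k\le C(k+1)^{-\alpha}$. Iteration gives
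\[
d_i\le(1-\kappa)^{-1}\sum_{k\ge0}u_k\zeta_{i+k},
\]
the remainder vanishing because $d_i\le2\zeta_i+8B^2$. Summing over $i$ proves the first claim. For the second, $\sum_{i\le j}\lambda_{n+i}u_{j-i}\le C\lambda_{n+j}$, since one of $n+i$ and $j-i$ is at least $(n+j)/2$.

(b) By Cauchy--Schwarz and (a), the sum is a $C\sqrt m$-Lipschitz function of $z$ for $|\cdot|$. Apply Gaussian concentration.

(c) Let $Y,Y'\sim\mu_F$ be independent, and put $J_n=\E\,\KL(p_F^Y\|p_F^{Y'})$ for windows of length $n$. By convexity, $J_n$ bounds both relative entropies. By (a), $z\mapsto F(x_{\le n},\Phi_F(z))$ is $C(n+1)^{-\alpha/2}$-Lipschitz for $|\cdot|$. Gaussian concentration under the product law, followed by DV, gives
\[
\E_F(F-F_{[n]})^2\le C(n+1)^{-\alpha}(1+J_n).
\]
By the chain rule for relative entropy,
\[
J_n=\frac12\sum_{k=0}^{n-1}\E\big(F(x)-F(x_{\le k},Y')\big)^2\le C\sum_{k=0}^{n-1}(k+1)^{-\alpha}(1+J_k).
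\]
Since $\alpha>1$, the discrete Gronwall inequality shows that $J_n\le C$.

(d) Let $Y=\Phi_F(z)$, and obtain $Y'$ by resampling $z_{>k}$. By (a), $\E\|Y-Y'\|^2\le Ck^{1-\alpha}$. Apply \eqref{eq:tv} and average conditionally on $z_{>k}$.

(e) Let $x=\Phi_F(z)$ and $x'=\Phi_{F'}(z)$. Stationarity and Minkowski's inequality give $\|x_1-x_1'\|_{L^q}\le\Delta_q+\kappa\|x_1-x_1'\|_{L^q}$ for $q\ge2$. This proves the first claim. Now compare the laws of $(x_{\le n},z_{>n})$ under $F$ and $F'$. Under $F$, their log-likelihood ratio is
\[
\sum_{i\le n}\big(\theta_iz_i+\theta_i^2/2\big),\qquad \theta_i=F(x_{>i})-F'(x_{i+1},\dots,x_n,x'_{>n}),\qquad\|\theta_i\|_{L^q}\le C\Delta_q .
\]
Its mean is at most $Cn\Delta_2^2$, which gives the second claim. By Burkholder's inequality its $L^q$ norm is at most $C_q\sqrt n\,\Delta_{2q}$. Split according to whether it exceeds $\eps$, and use Markov's inequality.
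\end{proof}

\subsection{The Lipschitz budget}

\begin{lemma}\label{lem:budget}
(a) If $f_r\to F$ and $F_r\to F$ in $\cF$, then $\liminf_r\E_{F_r}(\partial_jf_r)^2\ge\E_F(\partial_jF)^2$ for each $j$.

(b) Every $F\in\cF$ is a limit of maps $F_r$ with $\limsup\delta(F_r)\le\delta(F)$, where each $F_r$ depends on finitely many coordinates, is smooth with bounded derivatives, and satisfies $\sup|F_r|<B$ and $\sup\|\nabla F_r\|_*<1$.
\end{lemma}

\begin{proof}
(a) By Lemma~\ref{lem:stab}(e), we may pass to a subsequence along which $Y_r=\Phi_{F_r}(z)\to Y=\Phi_F(z)$ almost surely. Then $f_r(\cdot,Y_r)\to F(\cdot,Y)$ and $p_{F_r}^{Y_r}\to p_F^Y$ locally uniformly on $\R^j$. Use weak lower semicontinuity of the $L^2$ norm of the derivative, and then Fatou's lemma in $z$.

(b) Put $g=\|\nabla F\|_*^2$, and let $P_n$ be the product law in Lemma~\ref{lem:stab}(c). Jensen's inequality gives $\E_F\|\nabla F_{[n]}\|_*^2\le\int g\,dP_n$. Since $\KL(P_n\|\mu_F)\le C$, the $P_n$ are uniformly absolutely continuous with respect to $\mu_F$. They agree with $\mu_F$ on the first $n$ coordinates. Approximating $g$ in $L^1(\mu_F)$ by $[0,1]$-valued functions of finitely many coordinates therefore gives $\int g\,dP_n\to\delta(F)$.

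By Lemma~\ref{lem:stab}(c,e), the length-$n$ marginals generated by $F$ and by $F_{[n]}$ are at total variation distance $O(n^{(1-\alpha)/2})$. Hence $\limsup\delta(F_{[n]})\le\delta(F)$. For fixed $n$, convolve $F_{[n]}$ with a narrow Gaussian and multiply by a constant just below one. The gradients converge almost everywhere, and the marginals converge in total variation. Take a diagonal sequence.
\end{proof}

\subsection{A coarse partition}

\begin{lemma}\label{lem:cells}
Fix $0<\theta<\alpha+1$. As $L\to\infty$, $\cF$ can be partitioned into $\exp(e^{o(L)})$ cells such that $\|F-F'\|_{L^q(\mu_F)}\le C_{q,\theta}L^{-\theta/2}$ for all $F,F'$ in the same cell and all finite $q\ge2$.
\end{lemma}

\begin{proof}
Put $\tilde F=F\circ\Phi_F$. It is bounded by $B$, and $C$-Lipschitz on $\X$ by Lemma~\ref{lem:stab}(a). Let $\tau=L^{-\theta}$ and $P=\exp(-\tau\sum_i\cN_i/\lambda_i)$.

We first show that $\|\tilde F-P\tilde F\|_{L^q(\gamma)}\le C_q\sqrt\tau$, by the Maurey--Pisier rotation. It suffices to treat smooth functions of finitely many coordinates. Let $z'$ be an independent copy of $z$, and set $z_i(t)=z_i\cos(t\omega_i)+z_i'\sin(t\omega_i)$, where $\omega_i\in[0,\pi/2]$ and $\cos\omega_i=e^{-\tau/\lambda_i}$. Then $\omega_i^2\le2\tau/\lambda_i$. Given $z(t)$, the derivative of $\tilde F(z(t))$ is a centered Gaussian with variance $\sum_i\omega_i^2(\partial_i\tilde F)^2\le C\tau$. Integrate over $t\in[0,1]$ and use $P\tilde F(z)=\E[\tilde F(z(1))\mid z]$.

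The number of Hermite indices with $\sum_ik_i/\lambda_i\le E$ is at most
\[
\inf_{\beta>0}e^{\beta E}\prod_i(1-e^{-\beta/\lambda_i})^{-1}\le\exp(CE^{1/(\alpha+1)}).
\]
Take $E=L^{\theta'}$ with $\theta<\theta'<\alpha+1$. Every $P\tilde F$ is then within $Be^{-\tau E}$ of a fixed subspace of dimension $e^{o(L)}$. A volume bound gives $\exp(e^{o(L)})$ cells in which $\|P\tilde F-P\tilde F'\|_{L^2}\le Ce^{-\tau E}$. These functions are bounded, so their $L^q$ distances are smaller than any power of $L$.

Finally, $(\Phi_F(z)-\Phi_{F'}(z))_i=(\tilde F-\tilde F')(z_{>i})$. Hence $\|F-F'\|_{L^q(\mu_F)}\le(1+\kappa)\|\tilde F-\tilde F'\|_{L^q(\gamma)}$.
\end{proof}

\section{Entropy of a block of lags}\label{app:block}

A \emph{state} is a positive operator of trace one. We use these standard facts \cite{wehrl,lindblad}.
\begin{itemize}
\item[(E1)] $S$ is concave and lower semicontinuous in trace norm. The state on $L^2(\R^\ell)$ with kernel $\langle\Psi(x),\Psi(x')\rangle\sqrt{p(x)p(x')}$ has the same nonzero eigenvalues as $\int\Psi\Psi^\top p$.
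\item[(E2)] $S(\rho)$ is at most the Shannon entropy of the diagonal of $\rho$ in any orthonormal basis. In particular $S(\rho)\le\tr(\rho\mathcal H)+\log\tr e^{-\mathcal H}$ for self-adjoint $\mathcal H$ with $\tr e^{-\mathcal H}<\infty$.
\item[(E3)] For a random state with $S(\E\rho)<\infty$, the \emph{Holevo quantity} $S(\E\rho)-\E S(\rho)$ is the mean relative entropy of $\rho$ with respect to $\E\rho$. Relative entropy does not increase under completely positive trace-preserving maps. These include partial traces and the map $p\mapsto\int\psi\psi^\top p$ for a feature map $\psi$.
\end{itemize}

Call a feature map \emph{regular} if it is smooth, has finite-dimensional range, and is constant outside a compact set. \textbf{Regular maps suffice in the definition of $\phi(p,a)$.} Indeed, cutoff, projection and mollification approximate any feature map $\psi$ in $H^1(p)$ by smooth, compactly supported, finite-dimensional maps. Compose these with
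\[
v\mapsto\big(\sin\vartheta(|v|)\,v/|v|,\ \cos\vartheta(|v|)\big),
\]
where $\vartheta$ is smooth, vanishes near $0$, and equals $\pi/2$ on $[1/2,\infty)$. The compositions are regular and converge to $(\psi,0)$ in $H^1(p)$. Now apply (E1).

Let $\cP_\ell$ be the set of densities $\prod_{i\le\ell}\varphi(x_i-F_i(x_{i+1},\dots,x_\ell,0,0,\dots))$ with $F_1,\dots,F_\ell\in\cF$. It contains every $p_F^y$. It is compact for locally uniform convergence, and this topology agrees on it with total variation. Put $\omega(a)=-\log(1-e^{-a})$.

\begin{lemma}\label{lem:block}
\begin{itemize}
\item[(a)] For $p\in\cP_\ell$ and normalized $\Psi$, $S_p(\Psi)\le\ell\,\omega(ca)+a\cE_p(\Psi)$. Similarly, let $\Psi$ be normalized on $(\X,\mu_F)$ and locally Lipschitz in each finite set of coordinates, and let $a_j=((m+j)/s)^\alpha$ with $m\ge0$, $s>0$. Then
\[
S(\E_F\Psi\Psi^\top)\le\sum_{j\ge1}\big[\omega(ca_j)+a_j\E_F|\partial_j\Psi|^2\big].
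\]
\item[(b)] $\phi(\cdot,a)$ is continuous on $\cP_\ell$. For all $p\in\cP_\ell$ and normalized $\Psi$,
\[
S_p(\Psi)\le a\cE_p(\Psi)+\phi(p,a)+1+C_{\ell,a}\,\KL(|\Psi|^2p\,\|\,p).
\]
\item[(c)] For fixed $F$ and $a$, and $Y\sim\mu_F$, $\E\,\phi(p_F^Y,a)=\phi(p_{F,\ell},a)+o(\ell)$ as $\ell\to\infty$.
\end{itemize}
\end{lemma}

In particular $\phi_F$ is nonincreasing and $0\le\phi_F(a)\le\omega(ca)$, so $\Theta$ is bounded on $\cF$.

\begin{proof}
(a) Change variables to the noise $z$. This preserves entropy. The change is triangular and bi-Lipschitz on each initial set of coordinates, so the chain rule holds almost everywhere. Lemma~\ref{lem:stab}(a), whose proof also covers $\cP_\ell$, shows that the unweighted energy grows by at most $(1-\kappa)^{-2}$ and the weighted energy by at most $C$. Apply (E2) on $L^2(\gamma)$ with $\mathcal H=ca\sum_j\cN_j$ or $\mathcal H=c\sum_ja_j\cN_j$.

(b) Suppose that $p_r\to p$ in $\cP_\ell$ and that $\Psi_r$ is normalized for $p_r$, with $\int\big||\Psi_r|^2-1\big|p_r\to0$. We claim that
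\begin{equation}\label{eq:usc}
\limsup_r\,[S_{p_r}(\Psi_r)-a\cE_{p_r}(\Psi_r)]\le\phi(p,a).
\end{equation}
By (a) with $a/2$, we may assume that the energies are bounded. Choose coordinates in the target so that the components of $\Psi_r$ are orthogonal in $L^2(p_r)$, with decreasing squared norms $\pi_{r,j}$. The $j$-th eigenvalue of $1+\sum_{i\le\ell}\cN_i$ is at least $j^{1/\ell}$. Ky Fan's inequality in the noise variables gives $\sum_jj^{1/\ell}\pi_{r,j}=O(1)$. Hence $\pi_{r,j}=O(j^{-1-1/\ell})$ uniformly in $r$.

By Rellich's theorem, each component converges in $L^2_{\rm loc}$ along a subsequence. The measures $|\Psi_r|^2p_r$ converge to $p$ in total variation. Thus $\Psi_r\sqrt{p_r}\to\psi\sqrt p$ in $L^2$, where $|\psi|=1$ and the components of $\psi$ are orthogonal. The entropies converge by dominated convergence, and energy is lower semicontinuous. This proves \eqref{eq:usc}.

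By \eqref{eq:usc}, $\phi(\cdot,a)$ is upper semicontinuous. It is lower semicontinuous as a supremum over regular maps. By compactness, Pinsker's inequality and \eqref{eq:usc}, we have $S_p-a\cE_p\le\phi(p,a)+1$ whenever the relative entropy is below some positive threshold. Above the threshold, use (a).

(c) For a regular $\psi$, (E3) and Lemma~\ref{lem:stab}(c) give $S_{p_{F,\ell}}(\psi)\le\E S_{p_F^Y}(\psi)+C$. Energy is linear in the density. Hence $\phi(p_{F,\ell},a)\le\E\phi(p_F^Y,a)+C$.

For the converse, use (b) and compactness to choose regular maps $\psi_y$, measurably from a finite list, that attain $\phi(p_F^y,a)$ within $1$. Define a feature map with values in $L^2(\mu_F;\R^d)$ by
\[
\psi(x)=\Big(y\mapsto\sqrt{p_F^y(x)/p_{F,\ell}(x)}\;\psi_y(x)\Big).
\]
Its state on $L^2(\R^\ell)$ is the mixture of those of the $\psi_y$. By (E1), its entropy is at least $\E S_{p_F^Y}(\psi_Y)$. Its energy is
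\[
\E\,\cE_{p_F^Y}(\psi_Y)+\frac14\sum_{j\le\ell}\E_F\big(\sigma_j-\E_F[\sigma_j\mid x_{\le\ell}]\big)^2,
\qquad\sigma_j=\partial_j\log p_F^y=-z_j+\sum_{i<j}z_iA_{ij}.
\]
Dropping the terms with $j-i>k$ changes $\sigma_j$ by at most $\sum_{r>k}\lambda_r$ in mean square. Each remaining term is a shift of one of $k+1$ fixed functions in $L^2(\mu_F)$. These are limits of functions of finitely many coordinates. So the last sum is $o(\ell)$, by letting first $\ell$ and then $k$ tend to infinity.
\end{proof}

\section{Details about the loss deduction}\label{app:loss}

Put $c_\alpha=(\alpha+1)^{\alpha+1}/\alpha^\alpha$ and
\[
R_*=c_\alpha\lambda_*\sup_{F\in\cF}(1-\delta(F))\Theta(F)^\alpha .
\]
Appendix~\ref{app:lsi}, which does not use this appendix, shows that $c_\alpha\Theta(0)^\alpha=C_\alpha$ and $1\le\Gamma\le(1-\kappa)^{-2}$. Thus $R_*=\Gamma C_\alpha\lambda_*$. We now prove the rest of Theorem~\ref{thm:law}.

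\subsection{Entropy against energy on a long window}

\begin{proposition}\label{prop:long}
Fix $F^*\in\cF$, $\eps\in(0,1)$ and $k\ge1$. There are a neighborhood $U$ of $F^*$ and a number $s_0$ with the following property. Let $s\ge s_0$ and $F\in U$. Let $\Psi$ be a Lipschitz map of finitely many coordinates into a Euclidean space, with $\E_F|\Psi|^2=1$ and $\sup|\Psi|^2\le e^{\sqrt s}$. Then
\[
S(\E_F\Psi\Psi^\top)\le s(\Theta(F^*)+\eps)+\frac2{s^{\alpha+1}}\sum_{j\le k}\E_F|\partial_j\Psi|^2+(1+\eps)\sum_{j>k}\Big(\frac js\Big)^\alpha\E_F|\partial_j\Psi|^2 .
\]
\end{proposition}

\begin{proof}
\textbf{Blocks and prices.} Choose $0<u_0<\dots<u_J$ such that
\[
\int_{(0,u_0)\cup(u_J,\infty)}\omega(cu^\alpha)\,du\le\frac\eps4,\qquad
\sum_{r<J}(u_{r+1}-u_r)\phi_{F^*}(u_r^\alpha)\le\Theta(F^*)+\frac\eps4 .
\]
Let $\ell\ge k$, and let $m=q\ell$ be the least multiple of $\ell$ with $m\ge u_Js$. Block $b\le q$ consists of the lags in $((b-1)\ell,b\ell]$, and block $q+1$ of all lags beyond $m$. Assign to a lag $j$ in block $b$ the price
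\[
a_j=\begin{cases}
s^{-\alpha-1}&b=1,\\
((b-1)\ell/s)^\alpha&0<(b-1)\ell<u_0s,\\
u_r^\alpha&u_rs\le(b-1)\ell<u_{r+1}s\quad\text{(the \emph{main} blocks)},\\
(j/s)^\alpha&b=q+1.
\end{cases}
\]
Always $a_j\le(j/s)^\alpha$. Put $\nu=|\Psi|^2\mu_F$, so that $\KL(\nu\|\mu_F)\le\sqrt s$.

\textbf{Chain rule.} Let $y_b=x_{>b\ell}$ for $0\le b\le q$, and let $y_{q+1}$ be trivial. Put
\[
n_b=\E_F[|\Psi|^2\mid y_b],\qquad\rho_b=\E_F[\Psi\Psi^\top\mid y_b]/n_b .
\]
These are defined $\nu$-almost surely, and $\rho_b=\E_\nu[\rho_{b-1}\mid y_b]$. For fixed $y_b$, consider
\[
\Psi_b=n_b^{-1/2}\,\Psi(\,\cdot\,,y_{b-1})\sqrt{p_F^{y_{b-1}}(\cdot)}
\]
as a normalized map of block $b$, with values in the vector-valued $L^2$ space of the $(b-1)\ell$ more recent coordinates. The state $\rho_{b-1}$ is a partial trace of the rank-one state of $\Psi_b/|\Psi_b|$. By (E3), $S(\rho_b)-\E_\nu[S(\rho_{b-1})\mid y_b]$ is at most the entropy $S(\Psi_b)$, taken under the $\mu_F$-law of block $b$ given $y_b$. Since $\rho_0$ has rank one,
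\begin{equation}\label{eq:chain}
S(\E_F\Psi\Psi^\top)\le\sum_{b=1}^{q+1}\E_\nu S(\Psi_b).
\end{equation}
For $j$ in block $b$, the $\nu$-average of the energy of $\Psi_b$ in direction $j$ is
\begin{equation}\label{eq:cross}
\E_F\big|\partial_j\Psi+\tfrac12\xi_j\Psi\big|^2\le(1+\eps)\E_F|\partial_j\Psi|^2+\eps^{-1}\E_\nu\xi_j^2,
\qquad\xi_j=\sum_{i\le(b-1)\ell}z_iA_{ij}.
\end{equation}

\textbf{Interaction between blocks.} Split $\xi_j$ according to whether $j-i\le\sqrt\ell$. In the first part, $j\le2m$, and $i$ lies in the set $I$ of lags within $\sqrt\ell$ of the old end of their block. Cauchy--Schwarz and \eqref{eq:A} give
\[
\sum_ja_j\xi_j^2\le2\Big(\frac{2m}s\Big)^\alpha\sum_{i\in I}z_i^2
+2\bigg[\Big(\frac{2m}s\Big)^\alpha\sum_{r>\sqrt\ell}\lambda_r+\frac{Cm}{s^\alpha}\bigg]\sum_{i\le m}z_i^2 .
\]
Here the term $Cms^{-\alpha}$ covers $j>2m$, where $a_j\lambda_{j-i}\le Cs^{-\alpha}$. By DV, $\E_\nu\sum_{i\in I'}z_i^2\le2|I'|+4\sqrt s$ for any finite $I'$. Since $|I|\le m/\sqrt\ell$ and $\alpha>1$, we get $\eps^{-1}\sum_ja_j\E_\nu\xi_j^2\le\eps s/8$ when $\ell$, and then $s$, is large.

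\textbf{Summing the blocks.} Apply Lemma~\ref{lem:block}(a) to the blocks that are not main. Apart from energy, they contribute at most $\eps s/4+O(\ell\log s)$ to \eqref{eq:chain}.

Apply Lemma~\ref{lem:block}(b) to the main blocks. By the chain rule, their conditional relative entropies sum to at most $\sqrt s$ in $\nu$-mean. It remains to bound the terms $\E_\nu\phi(p_F^{y_b},u_r^\alpha)+1$. By \eqref{eq:tv} and Lemma~\ref{lem:block}(b), the bounded functions $y\mapsto\phi(p_F^y,u_r^\alpha)$ are uniformly continuous, uniformly in $F$. Each is therefore within $1$ of a Lipschitz function, with a constant independent of $F$ and $s$. By Lemma~\ref{lem:stab}(b) and DV, replacing $\nu$ by $\mu_F$ costs at most $2$ per block, plus $O(s^{3/4})$ in total.

The map $F\mapsto\E_F\phi(p_F^{y},u_r^\alpha)$ is continuous, by Lemmas~\ref{lem:stab}(e) and~\ref{lem:block}(b). Choose $U$ so that it differs from its value at $F^*$ by at most $1$, for each $r$. By Lemma~\ref{lem:block}(c), each main block then contributes at most $\ell\phi_{F^*}(u_r^\alpha)+o(\ell)$. For large $\ell$ and $s$, the total is at most $s(\Theta(F^*)+\eps/2)$. Combine these bounds with \eqref{eq:chain} and \eqref{eq:cross}.
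\end{proof}

\subsection{Upper bound}

Fix a small $\eps>0$. Put $n=\min(H,\lfloor L^{1+1/\alpha}\log L\rfloor)$ and $M=\lfloor e^{(1-\eps)L}\rfloor$. Suppose first that $H/L^{1+1/\alpha}\to\infty$.

\textbf{Localization.} For each $F^*\in\cF$, choose $k$ so that $j^\alpha\lambda_j\le(1+\eps)\lambda_*$ for $j>k$, and so that the first $k$ terms of $\delta(F^*)$ sum to more than $\delta(F^*)-\eps$. Take $U$ from Proposition~\ref{prop:long}. By Lemma~\ref{lem:budget}(a), we may shrink $U$ so that, for all large $n$ and all $F,F_0\in U$,
\begin{equation}\label{eq:budget}
\sum_{j>k}j^\alpha\,\E_{F_0}(\partial_jF_{[n]})^2\le(1+\eps)\lambda_*(1-\delta(F^*)+\eps).
\end{equation}
Cover $\cF$ by finitely many such neighborhoods. Use Lemma~\ref{lem:cells} with $1+1/\alpha<\theta<1+\alpha$, and refine its cells so that each lies in one of them. Fix a cell, its $F^*$, and an element $F_0$ of the cell.

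\textbf{A subspace for the cell.} Let $f_1,\dots,f_d$ be truncations $F_{[n]}$ of elements of the cell, and let $\pi$ be a probability vector. Put $\mathbf f=(\sqrt{\pi_i}f_i)_{i\le d}$. Let $\mathbf r$ be its projection off the top $M$ eigenvectors of $\E_{F_0}\mathbf f\mathbf f^\top$, and put $t=\E_{F_0}|\mathbf r|^2$.

Suppose that $t\ge L^{-\alpha-2}$. Then $\Psi=\mathbf r/\sqrt t$ satisfies $|\Psi|^2\le B^2L^{\alpha+2}$. The eigenvalues of its state are at most $B^2/(Mt)$, so its entropy is at least $\log M-O(\log L)$. Projection does not increase derivatives. Apply Proposition~\ref{prop:long} and \eqref{eq:budget} with
\[
s=\frac{\alpha}{\alpha+1}\cdot\frac{\log M}{\Theta(F^*)+\eps}.
\]
This gives
\[
\frac{\log M}{\alpha+1}-O(\log L)\le\frac{(1+\eps)^2\lambda_*(1-\delta(F^*)+\eps)+o(1)}{t\,s^\alpha}.
\]
In either case, $t\le\bar t:=(R_*+O(\eps))L^{-\alpha-1}$ for large $L$.

Now $t$ is also the minimum of $\sum_i\pi_i\langle f_i,(I-\Lambda)f_i\rangle$ over operators $0\le\Lambda\le I$ with $\tr\Lambda\le M$ on the span of the $f_i$ in $L^2(\mu_{F_0})$. By the minimax theorem, one such $\Lambda$ satisfies $\langle f_i,(I-\Lambda)f_i\rangle\le\bar t$ for every $i$. Its spectral subspace for eigenvalues above $\eps$ has dimension at most $M/\eps$. Every $f_i$ is within squared distance $\bar t/(1-\eps)$ of that subspace.

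The truncations form a totally bounded set, so we may take the $f_i$ to be an $L^{-\alpha-2}$-net of them. Take an $L^{-\alpha-2}$-net of the ball of radius $B$ in the subspace, and clip its elements to $[-B,B]$. Let $\mathcal G$ be the union of these nets over all cells. Then $\log|\mathcal G|\le e^{(1-\eps/2)L}$ for large $L$, so $\mathcal G$ is a model of size $N$ and horizon $H$.

\textbf{Returning to the true law.} Let $F$ lie in the cell of $F_0$. Apply Lemma~\ref{lem:stab}(e) to $(F_{[n]}-g)^2/(4B^2)$. Since $nL^{-\theta}\le L^{-c'}$ for some $c'>0$, the additive error is smaller than any power of $L$ when $q$ is large. By Lemma~\ref{lem:stab}(c), $\E_F(F-F_{[n]})^2=o(L^{-\alpha-1})$. Hence
\begin{equation}\label{eq:cover}
\sup_{F\in\cF}\ \min_{g\in\mathcal G}\|g-F\|^2_{L^2(\mu_F)}\le(R_*+O(\eps))L^{-\alpha-1}.
\end{equation}
For general $H\le e^L$, replace the right side of \eqref{eq:budget} by $(1+\eps)\lambda_*$, which is valid for every $n$. The same argument gives \eqref{eq:cover} with right side $C(H^{-\alpha}+L^{-\alpha-1})$.

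\textbf{Training.} Let $k'=\lceil e^{\eps L/4}\rceil$. Choose $\hat g\in\mathcal G$ to minimize the average of
\[
g(X_{t-1},\dots,X_{t-n})^2-2X_t\,g(X_{t-1},\dots,X_{t-n})
\]
over the times $t\le D$ divisible by $k'$. The mean of this quantity is $\|g-F\|^2_{L^2(\mu_F)}-\E_FF^2$, and its absolute value is at most $3B^2+2B|Z_t|$.

Subtract from each term its conditional mean given the history up to the previous sampling time. The results are subgaussian martingale differences. Their average has expected maximum over $\mathcal G$ at most $C\sqrt{k'\log(2|\mathcal G|)/D}$. By Lemma~\ref{lem:stab}(d) and Cauchy--Schwarz, the expected maximal difference between conditional and unconditional means is at most $C(nk'^{\,1-\alpha})^{1/4}$. Both errors are exponentially small in $L$. Together with \eqref{eq:cover}, and letting $\eps\to0$, this proves both upper bounds.

\subsection{Lower bound: horizon}

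Let $F(x)=\sqrt{\lambda_{H+1}}\,\mathrm{cl}(x_{H+1})$, where $\mathrm{cl}$ clips to $[-B,B]$. The series splits into $H+1$ independent interleaved chains, so $x_{H+1}$ is independent of $x_{\le H}$. Every forecaster has excess loss at least $\lambda_{H+1}\mathrm{Var}(\mathrm{cl}(x_{H+1}))\ge cH^{-\alpha}$.

\subsection{Lower bound: dataset and model size}

We show that $\liminf L^{\alpha+1}R(D,N,H)\ge R_*$, uniformly over $H\le e^L$. Fix $F\in\cF$ and $0<\eps<\Theta(F)/5$. Implied constants below may depend on all choices made before $L\to\infty$, except in $O(\eps)$ and $O(\sqrt\eps)$, where they are absolute.

\textbf{A product feature map.} Choose $0=u_0<\dots<u_J$, block lengths $\ell_r$, and regular feature maps $\psi_r$ on $\R^{\ell_r}$, and put
\[
\mathsf S=\sum_{r=1}^J\frac{u_r-u_{r-1}}{\ell_r}S_{p_{F,\ell_r}}(\psi_r),\qquad
\mathsf E=\sum_{r=1}^J\frac{u_r-u_{r-1}}{\ell_r}\,u_r^\alpha\,\cE_{p_{F,\ell_r}}(\psi_r).
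\]
By the definition of $\phi_F$, we can arrange that $\mathsf S-\mathsf E>\Theta(F)-\eps$. We can also make all $\ell_r$ so large that $Cu_J/\min_r\ell_r\le\eps^2/2$, with $C$ from Lemma~\ref{lem:stab}(c).

By Lemmas~\ref{lem:budget}(b) and~\ref{lem:stab}(e), there is a smooth map $F_0$ as in Lemma~\ref{lem:budget}(b), with memory $k_0$ and $\delta(F_0)\le\delta(F)+\eps$, for which $\mathsf S-\mathsf E>\Theta(F)-\eps$ still holds. From now on, $\mathsf S$ and $\mathsf E$ are computed under $F_0$. Note that $\mathsf E>0$, since constant maps have zero entropy. Put
\[
s=\frac L{\mathsf S-3\eps},\qquad T=\frac{(1+\eps)\,\mathsf E\,s^{\alpha+1}}{\lambda_*}.
\]
By the arithmetic--geometric mean inequality, $(\mathsf E+\vartheta)^{\alpha+1}\ge c_\alpha\mathsf E\vartheta^\alpha$ for $\vartheta\ge0$. Hence
\begin{equation}\label{eq:T}
\frac1T\ge\frac{c_\alpha\lambda_*(\Theta(F)-4\eps)^\alpha}{(1+\eps)L^{\alpha+1}}.
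\end{equation}

Let the first block consist of the first $k_0$ lags, with a constant feature map. For $r=1,\dots,J$, append blocks of length $\ell_r$ carrying $\psi_r$ as long as they end by lag $u_rs$. Let $m\asymp s$ be the last lag used. Let $\psi$ be the tensor product of the maps $\psi_{(b)}$ of all blocks, and let $\rho_b=\E_{F_0}\psi_{(b)}\psi_{(b)}^\top$. By restricting the targets we may assume that each $\rho_b$ is invertible. Define the Gaussian field $G(x)=\langle\xi,\psi(x)\rangle$, where $\xi$ is a standard Gaussian vector.

\textbf{Making the field Lipschitz.} Take $x\sim\mu_{F_0}$ independent of $\xi$. By Lemma~\ref{lem:stab}(b),
\[
\sum_j|\partial_j\psi(x)|^2/\lambda_j\le(\mathsf E+o_P(1))\,s^{\alpha+1}/\lambda_* .
\]
Since $\langle\psi_{(b)},\partial_j\psi_{(b)}\rangle=0$, derivatives of $\psi$ in different blocks are orthogonal. Given $x$, $\|\nabla G(x)\|_*^2$ is therefore a sum of $O(s)$ independent terms, each with variance $O(s^{2\alpha})$. It follows that $\|\nabla G(x)\|_*^2\le T/(1+\eps)+o_P(T)$.

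The same orthogonality gives $|\partial_u\partial_v\psi|=O(|u||v|)$, uniformly in $s$. Indeed, the terms that differentiate two distinct blocks are orthogonal for distinct pairs, and the other terms have total norm $O(\sum_b|u_b||v_b|)$.

Fix $K\ge1$ with $\E[Z^2;|Z|>K]\le\eps$ for $Z\sim N(0,1)$. In $\R^m$, the $\|\cdot\|$-ball about $x$ of radius $2K/\sqrt T$ lies in a Euclidean ball of radius $r_0=O(s^{-1/2})$. On that ball, and for $|v|\le1$, the process $\partial_vG(x')-\partial_vG(x)$ has $L^2$ increments $O(|x'-x''|+r_0|v-v'|)$. By the Sudakov--Fernique inequality, its expected supremum is $O(r_0\sqrt m)=O(1)$. So $\nabla G$ varies on the ball by $O_P(s^{\alpha/2})=o_P(\sqrt T)$ in $\|\cdot\|_*$.

Call $x$ \emph{good} if $|G(x)|\le K$ and $\|\nabla G\|_*\le\sqrt T$ throughout the $\|\cdot\|$-ball of radius $2K/\sqrt T$ about $x$. On good points $G$ is $\sqrt T$-Lipschitz: use the gradient for close pairs and the bound $K$ for the others. Define
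\[
\tilde G(x)=\min\Big(K,\ \inf_{x'\text{ good}}\big[G(x')+\sqrt T\|x-x'\|\big]\Big),
\]
with the norm taken over the lags in $(k_0,m]$. This is jointly measurable, $\sqrt T$-Lipschitz, bounded by $K$, and equal to $G$ at good points. Hence $\E(\tilde G-G)^2\le4\eps+o(1)$.

Choose $\eta\in(0,\eps]$ so that $w=(1-\eta-\|\nabla F_0\|_*^2)^{1/2}$ is bounded away from zero, and put
\[
F_\xi=F_0+w\,\tilde G/\sqrt T .
\]
The functions $F_0$ and $w$ use only the first $k_0$ lags, and $\tilde G$ does not use them. Therefore
\[
\|\nabla F_\xi\|_*^2\le\big(\|\nabla F_0\|_*+O(T^{-1/2})\big)^2+w^2\le1
\]
for large $L$, and $F_\xi\in\cF$ for every $\xi$. We use $F_\xi$ as a prior.

\textbf{The field has a flat spectrum.} Let $\Pi$ be the spectral projection of $\bigotimes_b\rho_b$ onto eigenvalues at most $e^{-(\mathsf S-\eps)s}$. In the product vector $\psi(x)$, the spectral measure of $-\sum_b\log\rho_b$ is the law of a sum of $O(s)$ independent bounded variables. Its mean is $\mathsf Ss+o_P(s)$ by Lemma~\ref{lem:stab}(b). Thus $\E_{F_0}|\psi-\Pi\psi|^2\to0$.

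Let $y$ denote lags $m+1,\dots,2m$, and let $\bar p$ be the product of the block marginals under $F_0$. By the chain rule and Lemma~\ref{lem:stab}(c), $\E_{F_0}\KL(p_{F_0}^y\|\bar p)\le\eps^2s$ for large $s$. The negative part of a log-likelihood ratio has mean at most $1$. So the event $\mathcal B=\{p_{F_0}^y(x)\le e^{\eps s}\bar p(x)\}$ has probability at least $1-\eps-o(1)$. Put $\psi'=1_{\mathcal B}\Pi\psi$ and $G'=\langle\xi,\psi'\rangle$. Then
\begin{equation}\label{eq:flat}
\E(\tilde G-G')^2=O(\eps),\qquad
\int\psi'\psi'^\top p_{F_0}^y\le e^{-(\mathsf S-2\eps)s}I=e^{-L-\eps s}I\quad\text{for every }y .
\end{equation}

\textbf{No forecaster correlates with the field.} We may assume that $H\ge2m$. Generate the training and test series from $F_\xi$. Let $V$ consist of the trained $\hat g$ and the test lags $m+1,\dots,H$. A window of length $d$ has relative entropy at most $B^2d/2$ with respect to white noise. The two parts of $V$ are independent given $\xi$. Hence
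\[
I(\xi;V)\le\min(B^2D/2,\,N\log2)+B^2H/2\le Ce^L .
\]

Clipping can only reduce the loss, so we may write $\hat g=F_0+w\hat G/\sqrt T$ with $|\hat G|\le K$. Given $\xi$ and $V$, the first $m$ test lags have density $p_{F_\xi}^y$. By Pinsker's inequality, this is within $O(\sqrt{m/T})=o(1)$ of $p_{F_0}^y$ in total variation. Write $\|\cdot\|_y$ and $\langle\cdot,\cdot\rangle_y$ for the norm and inner product of $L^2(w^2p_{F_0}^y)$. Then $T$ times the Bayes risk is at least $\E\|\tilde G-\hat G\|_y^2-o(1)$. Completing a square gives
\begin{equation}\label{eq:square}
\|\tilde G-\hat G\|_y^2\ge\big(\|\tilde G\|_y^2-\|\tilde G-G'\|_y^2\big)_+-2|\langle\hat G,G'\rangle_y| .
\end{equation}

The first term on the right is a function of $(\xi,y)$ with values in $[0,K^2]$. By Lemma~\ref{lem:stab}(e), the law of $(\xi,y)$ is within $o(1)$ in total variation of the law in which $y$ is generated independently by $F_0$. By \eqref{eq:flat} and the bound on $\E(\tilde G-G)^2$, the mean of this term is at least
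\[
\E_{F_0}w^2-O(\sqrt\eps)\ge1-\delta(F)-O(\sqrt\eps).
\]
In the second term, $\langle\hat G,G'\rangle_y=\langle\xi,v\rangle$, where $v$ is a function of $V$. By \eqref{eq:flat}, $|v|^2\le K^2e^{-L-\eps s}$. By DV,
\[
\E|\langle\xi,v\rangle|\le\sqrt{2K^2e^{-L-\eps s}\,(I(\xi;V)+\log2)}\longrightarrow0 .
\]
Combine this with \eqref{eq:T} and \eqref{eq:square}, let $\eps\to0$, and take the supremum over $F$. This proves the lower bound and completes the proof of Theorem~\ref{thm:law}. \qed

\section{The adapted entropy inequality}\label{app:lsi}

If $t=n(n+1)$ with $n>0$, then $t+r(1-r)=(n+r)(n+1-r)$. Hence
\begin{equation}\label{eq:h}
h'(t)=\frac12\int_0^1\frac{dr}{t+r(1-r)}=\frac{\log(1+1/n)}{2n+1},\qquad h(t)=(n+1)\log(n+1)-n\log n .
\end{equation}

\subsection{Proof of Theorem~\ref{thm:lsi}}

\textbf{A first bound.} For any feature map, with $t_j=\E|\partial_j\psi|^2$,
\begin{equation}\label{eq:osc}
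S_\gamma(\psi)\le\sum_jh(t_j).
\end{equation}
This is the usual maximum entropy property of Gaussian states, and we recall the proof. Write $t_j=n(n+1)$. The operator $\cN_j+t_j(z_j^2-1)$ is a harmonic oscillator with eigenvalues $t_j+(2n+1)(k-n)$, $k=0,1,\dots$. Since $|\psi|=1$, its mean in the state of $\psi$ on $L^2(\gamma)$ is $t_j$. So the mean level $k$ is $n$. A law on the nonnegative integers with mean $n$ has Shannon entropy at most $h(t_j)$. Apply (E2) in the product eigenbasis.

\textbf{A flow.} Let $\rho_t$ be the state on $L^2(\gamma)$ with kernel $\langle\psi(z),\psi(z')\rangle e^{-t|z-z'|^2/2}$. It is the state of a Lipschitz feature map $\psi_t$, the tensor product of $\psi$ with a feature map of the Gaussian kernel. The operator associated with $\psi_t$ is $\Q+t$.

Let $U_\theta$ be multiplication by $e^{\mathrm i\theta\cdot z}$. Then $\rho_{t+\tau}=\E\,U_\theta\rho_tU_\theta^*$ for $\theta\sim N(0,\tau I)$. Thus $S(\rho_{t+\tau})-S(\rho_t)$ is a Holevo quantity, and in particular $S(\rho_t)$ is nondecreasing.

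Fix $t>0$. If $\langle f,\rho_tf\rangle=0$, then the Fourier transform of the vector measure $f\psi\gamma$ vanishes, so $f=0$. Hence $\rho_t$ has a complete orthonormal system of real eigenfunctions $f_a$, with eigenvalues $p_a>0$. We may take $\psi_t=(\sqrt{p_a}f_a)_a$, so each $f_a$ is bounded and Lipschitz. Put $z^j_{ab}=\langle f_a,z_jf_b\rangle$.

Let $P$ project onto finitely many of the $f_a$. Apply (E3) to the map $\sigma\mapsto P\sigma P\oplus\tr((I-P)\sigma)$. The last coordinate contributes a nonnegative amount, by concavity. The finite matrix $PU_\theta\rho_tU_\theta^*P$ has bounded first and second derivatives in $\theta$, and its $j$-th derivative at zero has entries $\mathrm i(p_b-p_a)z^j_{ab}$. The Hessian of $S$ at $\mathrm{diag}(p_a)$ is
\[
\Delta\mapsto-\sum_{a,b}|\Delta_{ab}|^2\,\frac{\log p_a-\log p_b}{p_a-p_b}
=-\sum_{a,b}\int_0^1\frac{|\Delta_{ab}|^2\,dr}{rp_a+(1-r)p_b}.
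\]
Expand to second order and then let $P$ increase to $I$. This gives
\begin{equation}\label{eq:debruijn}
\liminf_{\tau\downarrow0}\frac{S(\rho_{t+\tau})-S(\rho_t)}\tau\ge\frac12\sum_j\int_0^1\sum_{a,b}\frac{(p_a-p_b)^2(z^j_{ab})^2}{rp_a+(1-r)p_b}\,dr .
\end{equation}

\textbf{Adapted test fields.} Let $v$ be bounded and adapted, and put $\partial_v=\sum_iv_i\partial_i$ and $\zeta=\sum_iv_iz_i$. Since $v_i$ does not depend on $z_i$, integration by parts gives $\partial_v^*=-\partial_v+\zeta$, with no derivative of $v$. Adaptedness also gives $\E\zeta^2=\langle v,v\rangle$ and $\E[z_j\zeta]=\langle\e_j,v\rangle$. Define
\[
Y_{ab}=\langle f_a,(\partial_v-r\zeta)f_b\rangle=-\langle(\partial_v-(1-r)\zeta)f_a,f_b\rangle .
\]
We have $|\psi_t|=1$ and $\langle\psi_t,\partial_v\psi_t\rangle=0$ pointwise. Parseval's identity therefore yields
\begin{align*}
\sum_{a,b}p_bY_{ab}^2&=\langle v,(\Q+t+r^2)v\rangle,&\sum_{a,b}p_bz^j_{ab}Y_{ab}&=-r\langle\e_j,v\rangle,\\
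\sum_{a,b}p_aY_{ab}^2&=\langle v,(\Q+t+(1-r)^2)v\rangle,&\sum_{a,b}p_az^j_{ab}Y_{ab}&=(1-r)\langle\e_j,v\rangle .
\end{align*}
It follows that
\[
\sum_{a,b}(p_a-p_b)z^j_{ab}Y_{ab}=\langle\e_j,v\rangle,\qquad
\sum_{a,b}(rp_a+(1-r)p_b)Y_{ab}^2=\langle v,(\Q+t+r(1-r))v\rangle .
\]
By Cauchy--Schwarz, the innermost sum in \eqref{eq:debruijn} is at least
\[
\sup_v\frac{\langle\e_j,v\rangle^2}{\langle v,(\Q+t+r(1-r))v\rangle}=\langle\e_j,(\Q+t+r(1-r))^{-1}\e_j\rangle .
\]
Here we used that bounded adapted fields are dense. By \eqref{eq:h}, the right side of \eqref{eq:debruijn} is at least $\sum_j\langle\e_j,h'(\Q+t)\e_j\rangle$. A nondecreasing function increases by at least the integral of its derivative, so
\begin{equation}\label{eq:flow}
S(\rho_T)-S(\rho_0)\ge\sum_j\langle\e_j,(h(\Q+T)-h(\Q))\e_j\rangle .
\end{equation}
By \eqref{eq:osc}, $S(\rho_T)\le\sum_jh(t_j+T)$. Also $h(\Q+T)\ge h(T)$, and $h(t_j+T)-h(T)\to0$ as $T\to\infty$. This proves the inequality.

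For a constant $\psi$, \eqref{eq:flow} and \eqref{eq:osc} give $S(\rho_T)=\ell h(T)$. This is the equality case. \qed

\subsection{The white noise constant}

By \eqref{eq:osc} and the equality case, $\phi(\gamma,a)=\ell\phi_0(a)$, where
\[
\phi_0(a)=\max_{t\ge0}[h(t)-at]=\int_0^\infty(h'(t)-a)_+\,dt .
\]
Therefore $\Theta(0)=\frac\alpha{\alpha+1}\int_0^\infty h'(t)^{1+1/\alpha}dt$. The substitution $t=n(n+1)$ gives $c_\alpha\Theta(0)^\alpha=C_\alpha$.

For general $F$, the change to noise variables gives $\phi(p_F^y,a)\le\ell\phi_0((1-\kappa)^2a)$. By Lemma~\ref{lem:block}(c), $\Theta(F)^\alpha\le(1-\kappa)^{-2}\Theta(0)^\alpha$. The choice $F=0$ gives $\Gamma\ge1$. Hence $1\le\Gamma\le(1-\kappa)^{-2}$.

\section{Details about feedback}\label{app:feedback}

\subsection{Weak feedback: proof of Theorem~\ref{thm:weak}}

\textbf{A scalar inequality.} Fix $a>0$. Let $t_a=-\phi_0'(a)$ solve $h'(t_a)=a$, and put
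\[
d(t)=\phi_0(a)+at-h(t)\ge0,\qquad k(\tau)=\phi_0(a-a\tau)-\phi_0(a)-\tau at_a,\qquad K=k(1/2)>0 .
\]
The function $h'$ is decreasing and convex, so its inverse $a\mapsto t_a$ is convex. Thus $k''$ is nondecreasing. Since $k(0)=k'(0)=0$, we get $k(\tau)\le4K\tau^2$ for all $\tau\le1/2$. Using $h(t)\le\phi_0(a-a\tau)+(a-a\tau)t$, we obtain
\begin{equation}\label{eq:d1}
d(t)\ge\tau X-4K\tau^2\quad(\tau\le1/2),\qquad X:=a(t-t_a).
\end{equation}
If $X\le4K$, the choice $\tau=X/(8K)$ gives $X^2\le16Kd(t)$. If $X>4K$, then $d(t)\ge X/2-K$ and $(16K+2X)(X/2-K)\ge X^2$. In both cases,
\begin{equation}\label{eq:d2}
a^2(t-t_a)^2\le d(t)\,(16K+2at).
\end{equation}

\textbf{Observations as adapted fields.} Fix a past $y$ for which \eqref{eq:A} holds almost everywhere, and a regular feature map $\psi$ on $\R^\ell$. View $\psi$ as a Lipschitz function of the noise, with operator $\Q$. Expectations are conditional on $y$ until stated otherwise. Since $z_i=x_i-F(x_{>i})$, the derivative $\partial/\partial x_j$ is the field $\e_j-u_j$, where $u_j=\sum_{i<j}A_{ij}\e_i$. This field is adapted, and $\langle\e_j,u_j\rangle=0$.

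Put $\Delta_j=\langle\e_j,d(\Q)\e_j\rangle$. Theorem~\ref{thm:lsi} gives
\[
S_{p_F^y}(\psi)-a\cE_{p_F^y}(\psi)\le\sum_j\Big[\phi_0(a)-\Delta_j+2a\langle\e_j,(\Q-t_a)u_j\rangle-a\langle u_j,\Q u_j\rangle\Big].
\]
By \eqref{eq:d2}, the spectral theorem and Cauchy--Schwarz,
\[
2a\langle\e_j,(\Q-t_a)u_j\rangle\le\tfrac45\Delta_j+\tfrac54\langle u_j,(16K+2a\Q)u_j\rangle .
\]
Consequently
\begin{equation}\label{eq:main}
S_{p_F^y}(\psi)-a\cE_{p_F^y}(\psi)\le\ell\phi_0(a)+\sum_j\Big[-\tfrac15\Delta_j+20K\langle u_j,u_j\rangle+\tfrac32a\langle u_j,\Q u_j\rangle\Big].
\end{equation}
Let $g_i=\E[|\partial\psi/\partial z_i|^2\mid z_{>i}]$. The variable $\delta_i$ in \eqref{eq:A} depends only on $z_{>i}$. By \eqref{eq:A} and Cauchy--Schwarz,
\[
\sum_j\langle u_j,u_j\rangle\le\kappa^2\sum_i\E\delta_i,\qquad\sum_j\langle u_j,\Q u_j\rangle\le\kappa^2\sum_i\E[\delta_ig_i].
\]

\textbf{Energy cannot concentrate where feedback is active.} The compression of $\Q$ to the fields $f(z_{>i})\e_i$ is multiplication by $g_i$. The function $h$ is operator concave, being an average of logarithms. Jensen's operator inequality gives $\langle\e_i,h(\Q)\e_i\rangle\le\E h(g_i)$, that is, $\Delta_i\ge\E d(g_i)$. Apply \eqref{eq:d1} with $t=g_i$ and $\tau=\delta_i/2$, and use $\delta_i^2\le\delta_i$:
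\[
a\,\E[\delta_ig_i]\le2\Delta_i+(at_a+2K)\,\E\delta_i .
\]
Insert these bounds in \eqref{eq:main}. The coefficient of $\sum_i\Delta_i$ is $3\kappa^2-1/5$, which is negative for $\kappa\le1/4$. Therefore
\[
\phi(p_F^y,a)\le\ell\phi_0(a)+\kappa^2\big(23K+\tfrac32at_a\big)\sum_{i\le\ell}\E\delta_i .
\]
Average over $y$ and use Lemma~\ref{lem:block}(c):
\[
\phi_F(a)\le\phi_0(a)+\kappa^2\delta(F)\big(23K+\tfrac32at_a\big).
\]

Now set $a=u^\alpha$ and integrate over $u>0$. Integration by parts and scaling give
\[
\int at_a\,du=\frac{\Theta(0)}\alpha,\qquad
\int K\,du=\Big(2^{1/\alpha}-1-\frac1{2\alpha}\Big)\Theta(0)\le\frac{\Theta(0)}{2\alpha}.
\]
Since $23/2+3/2=13$, this is the stated bound on $\Theta(F)$. Finally,
\[
(1-\delta(F))\Big(\frac{\Theta(F)}{\Theta(0)}\Big)^\alpha\le e^{-(1-13\kappa^2)\delta(F)}\le1,
\]
with equality at $F=0$. Hence $\Gamma=1$. \qed

\subsection{Strong feedback: proof of Theorem~\ref{thm:strong}}

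Here constants depend only on $\alpha$. Replacing $B$ by its integer part, we may assume that $B$ is an integer. Put $\beta=\sqrt{\lambda_1}$ and $F(x)=\beta\,\mathrm{cl}(x_1)$, where $\mathrm{cl}$ clips to $[-B,B]$. Then $F\in\cF$ and $1-\delta(F)=\PP(|X_t|>B)$. Write $W_t=\mathrm{cl}(X_t)$.

\textbf{Remaining budget.} By stationarity, $\E X_t^2=\lambda_1\E W_t^2+1$. Hence
\[
\E(X_t^2-B^2)_+=1-(1-\lambda_1)\E W_t^2\ge\tfrac12 .
\]
Given the past, $X_t$ is Gaussian with unit variance and mean in $[-B,B]$. Conditionally on $|X_t|>B$, the overshoot $|X_t|-B$ is thus stochastically dominated by $|Z|$, where $Z\sim N(0,1)$. So the left side is at most $(2B+1)\PP(|X_t|>B)$. This gives $1-\delta(F)\ge1/(6B)$.

\textbf{A slowly varying feature.} On a block of $\ell=B^2$ lags, put
\[
\vartheta=\frac1{2B\ell}\sum_{i\le\ell}\mathrm{cl}(x_i)\in[-\tfrac12,\tfrac12],\qquad\psi=(\cos\vartheta,\sin\vartheta).
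\]
The energy of $\psi$ is at most $1/(4B^4)$. We claim that $S_{p_F^y}(\psi)\ge c$ for every past $y$.

Shift the mean of each subsequent innovation to $13/B$, and put $V_t=B-W_t\in[0,2B]$. Clipping is a contraction that fixes $B$, so
\[
V_{t+1}\le|V_t-\eta_t-Z_{t+1}|,\qquad\eta_t=13/B-(1-\beta)W_t\in[12/B,\,14/B].
\]
Thus $\E V_{t+1}^2\le\E V_t^2-(24/B)\E V_t+2$. Summing over $\ell$ steps shows that the block average of $V_t$ has mean at most $B/4$. By Markov's inequality, $\vartheta\ge1/4$ with probability at least $1/2$ under the shifted law.

The likelihood ratio of the shift on the block has second moment $e^{169}$. By Cauchy--Schwarz, $\PP(\vartheta\ge1/4\mid y)\ge e^{-169}/4$ under the original law. By symmetry the same bound holds for $\vartheta\le-1/4$. The determinant of the $2\times2$ state of $\psi$ is $\frac12\E[\sin^2(\vartheta-\vartheta')\mid y]$, where $\vartheta'$ is a conditionally independent copy. It is therefore bounded below by a positive absolute constant, which proves the claim.

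\textbf{Many blocks.} Take the tensor product of $\psi$ over $q$ consecutive blocks. Let $\rho_y$ be the state of the most recent block given its past $y$. Let $\sigma_y$ be the rank-one state of the other $q-1$ blocks, which is a function of $y$. By (E3),
\[
S(\E[\rho_y\otimes\sigma_y])\ge S(\E\sigma_y)+\E S(\rho_y).
\]
By induction, the product has entropy at least $cq$. Its energy is at most $q/(4B^4)$. Therefore
\[
\phi_F(a)\ge B^{-2}\big(c-a/(4B^4)\big),\qquad\Theta(F)\ge c'B^{4/\alpha-2}.
\]
Since $\Theta(0)$ depends only on $\alpha$, we conclude that $\Gamma\ge c''B^{-1}B^{4-2\alpha}=c''B^{3-2\alpha}$. \qed

\end{document}
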